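\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Lin}{Lin}

\title{Exponential Width Efficiency of ReLU Networks:\\ A View from Exact Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Removing layers from a ReLU network can cost exponentially many neurons. Lu, Pu, Wang, Hu and Wang asked whether reducing the width can likewise cost exponentially many layers. For approximation, Vardi, Yehudai and Shamir showed that it cannot. We prove that for \emph{exact} realization it can, in the model where the narrow network receives the input for free at every layer. Such networks represent every continuous piecewise linear function already at width $2$. Yet there is a fully-connected network of width $O(k^2)$ with $k$ hidden layers that no such network of width $k$ realizes with fewer than $2^k$ layers, whatever its real weights. For a fixed number $L$ of hidden layers, the cost of going from width $W$ to width $w\ge 3L$ is $\Theta((W/w)^L)$ layers in the worst case. Exponential lower bounds also hold for \emph{almost every} wide network with input connections, and with high probability for wide Gaussian fully-connected networks. For ordinary fully-connected narrow networks, even with a single input, an exponential lower bound holds for every differentiable rule that converts the parameters of a wide network into those of an equivalent narrow one.
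\end{abstract}

\section{Introduction}

The architecture of a neural network is described first of all by its depth and its width, and a basic task for theory is to explain what each of them provides. Either one is enough for universal approximation. One hidden layer suffices if the width is unbounded [5], and width $n+4$ suffices for $n$ inputs if the depth is unbounded [14]. Any difference between the two must therefore be one of efficiency.

For depth, exponential separations are known: some small networks cannot be reproduced by shallower ones of subexponential size [7][20]. Lu et al.\ [14] initiated the dual study of \emph{width efficiency}. They found a network of width $O(k^2)$ that networks of width $k^{3/2}$, depth $k+2$ and bounded parameters cannot approximate arbitrarily well. They left open whether the true cost of narrowing a network is polynomial or exponential.

Vardi, Yehudai and Shamir [21] proved that the cost of approximation to accuracy $\epsilon$ is polynomial, if the depth may grow with $\log(1/\epsilon)$. Their networks round the input and pack a whole layer into the digits of one neuron. The lower bound of [14] is of another kind. There the accuracy is chosen after the architecture, so by compactness it is a statement about exact realization. For exact realization, [21] gives a second construction, which turns $L$ hidden layers of width $W$ into roughly $W^L$ narrow layers. Like the universal approximator of [14], it sets aside some neurons to carry the input and computes with the few that remain. This leads to the following question.

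\emph{Can a few working neurons, with the input always at hand, realize a wide network in polynomial depth?}

We show that they cannot. The usual tools do not reach this conclusion. Counting parameters gives only polynomial bounds, and counting linear pieces fails because two working neurons already produce exponentially many. We instead pass repeatedly to smaller neighborhoods of well-chosen inputs, and show that each time long runs of consecutive narrow layers merge into one.

Our results are the following. A \emph{skip network} is one in which every layer may read the input.
\begin{itemize}
\item We prove an exponential lower bound for width efficiency. An explicit fully-connected network with $n$ inputs, width $O(n)$ and $L$ hidden layers requires $(n/400Lw)^L$ layers in any skip network of width $w$. The exponent $L$ is optimal. A suitable choice of $L$ gives the bound $2^{\Omega(n/w)}$.
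\item We prove a bound of the same form for ordinary fully-connected networks of any input dimension, when the narrow parameters depend differentiably on the wide ones.
\item We show that the phenomenon is typical. Almost every sufficiently wide skip network with enough inputs requires $2^{\Omega(L/(w\log L))}$ layers at width $w$. So does a wide Gaussian fully-connected network, with high probability.
\end{itemize}

These results concern exact realization, or arbitrarily good approximation with bounded parameters as in [14]. We claim no separation at constant error. We also claim none for fully-connected networks that are wider than their input, overwrite it, and have weights chosen with no regularity.

\subsection{Related Work}

The width needed for universality was reduced from $n+4$ to $n+1$ by Hanin and Sellke [9] and Park et al.\ [15]. Hanin [8] showed that bounded width also suffices to represent piecewise linear functions exactly. Reserving neurons for the input is the standard design in this area. Besides [8][9][14][21], it appears as the register model of Kidger and Lyons [12] and as the special networks of Daubechies et al.\ [6]. Stier [18] recently gave an exact trade-off of this type for targets with one hidden layer. The closest work to ours is [21], whose exact construction we show to have the optimal exponent. We know of no earlier superpolynomial separation between a small network and skip networks of any width $w\ge2$.

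On the side of depth, Safran [17] has separated every pair of adjacent depths exponentially. Cohen et al.\ [4] showed that for convolutional arithmetic circuits depth efficiency holds for almost all parameters. Our Theorem 4 is a statement of that kind for width.

Bounded width has also been studied for arithmetic circuits. Ben-Or and Cleve [2] showed that three registers simulate any formula efficiently, which makes lower bounds hard to obtain. Arvind et al.\ [1] proved exponential lower bounds for monotone circuits. Our bounds put no restriction on signs. The proof borrows the division of a computation into time blocks from Borodin and Cook [3], and the plan of shrinking it by random restrictions from Subbotovskaya [19]. Local homogeneous approximations and lineality spaces of piecewise linear functions have been used for questions related to depth [11][13]. The new step is the contraction in Lemma 2.

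Section 2 fixes the model. Section 3 states the main theorem and two companion results. Section 4 compares width with depth and treats typical networks, and Section 5 concludes. The main text explains the ideas, and the Appendix contains complete proofs.

\section{Preliminaries}

We apply $\ReLU(z)=\max(z,0)$ to vectors coordinatewise. A \emph{skip network} $\mathscr{B}$ with input $x\in\R^n$, width $w$ and $T\ge1$ hidden layers is given by $h_0=0$ and
\begin{equation}
z_t=A_th_{t-1}+B_tx+b_t\in\R^w,\qquad h_t=\ReLU(z_t)\qquad(1\le t\le T).
\end{equation}
It computes the real-valued function $F_{\mathscr{B}}(x)=z_{T+1}=A_{T+1}h_T+B_{T+1}x+b_{T+1}$. The entries of $A_t$ and $B_t$ are its \emph{weights}, the entries of $b_t$ are its \emph{biases}, and the entries of $z_t$ are \emph{preactivations}. All parameters are arbitrary real numbers. Layers with fewer than $w$ neurons are padded with zeros. In the convention of [14] the depth is $T+1$.

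A \emph{fully-connected network} is the special case $B_t=0$ for $t\ge2$. Suppose that some neurons of a fully-connected network only carry affine functions of the input, and that each layer has at most $w$ other neurons. Then it is also a skip network of width $w$. For instance, the width-$(n+4)$ networks of [14] are skip networks of width $4$ on the cube where they operate.

Narrow skip networks lose no expressive power. Every continuous piecewise linear function is a difference of two maxima of finitely many affine functions (see [8]). If $M_i=\max(\ell_1,\dots,\ell_i)$, then
\[
M_i-\ell_i=\ReLU\big((M_{i-1}-\ell_{i-1})+\ell_{i-1}-\ell_i\big),
\]
so one neuron per layer computes such a maximum. Hence width $2$ represents every ReLU network exactly on $\R^n$, and the only issue is the number of layers.

\section{An Exponential Lower Bound for Width-bounded ReLU Networks}

Our main result is the following.

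\begin{theorem}[Exponential Width Efficiency]
Let $m,L\ge1$ and $n=(m+1)L$. There is an explicit fully-connected network $\mathscr{A}$ with $n$ inputs, width at most $10n$, $L$ hidden layers, zero biases and integer weights of absolute value at most $80n^2$, with the following property. If a skip network of width $w$ with $T$ hidden layers agrees with $F_{\mathscr{A}}$ on a neighborhood of the origin, then
\begin{equation}\label{main}
T\ \ge\ \Big(\frac{m}{200\,w}\Big)^{L}.
\end{equation}
Consequently, for every $w$ and every $b>0$ there is $\epsilon>0$ such that each skip network $\mathscr{B}$ of width $w$ that violates \eqref{main} and has parameters in $[-b,b]$ satisfies
\begin{equation}\label{eps}
\int_{[-1,1]^n}(F_{\mathscr{A}}-F_{\mathscr{B}})^2\,\mathrm{d}x\ \ge\ \epsilon .
\end{equation}
\end{theorem}

With $L=k$ and $m=400k$, the target has width $O(k^2)$ and $k$ hidden layers, and width $k$ needs $2^k$ layers. For the pair of widths $O(k^2)$ and $k^{3/2}$ compared in [14], the choice $L=\lceil\sqrt k\rceil$ gives $2^{\sqrt k}$ layers.

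We describe the idea here and give the details in the Appendix. It helps to strengthen the narrow network, by letting a single layer apply \emph{any} continuous piecewise linear map of $\R^w$. What stays limited is that a layer reads only $w$ linear forms of the input. The target is the last of a sequence $f_1,\dots,f_L$, and we turn a narrow network for $f_L$ into a much shorter one for $f_{L-1}$.

1) There are many points near which $f_L$ equals $f_{L-1}$ composed with a linear projection. The kernel $K$ of the projection has dimension $m+1$ and varies with the point. We pick such a point at random and restrict the narrow network to a small neighborhood of it.

2) The output is now invariant under translations along $K$. After a second restriction, at a generic point of $K$, every hidden layer responds linearly to these translations.

3) A block of $s$ consecutive layers reads at most $sw$ linear forms, and these were fixed before $K$ was chosen. If $sw$ is a small fraction of $m$, then with high probability a translation along $K$ can set all of them to zero.

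4) The block can therefore be run without reading the input, apart from a linear correction at each end. It is then a single piecewise linear map of $\R^w$, and counts as one layer.

Thus each layer of the target divides the number of narrow layers by about $m/w$. Since the layer maps are arbitrary, the proof also covers other piecewise linear activations. Residual connections, or an output that reads all hidden layers, only change $w$ by a constant factor.

The next theorem shows that the exponent in \eqref{main} is correct. It is the exact construction of [21], run on $q$ neurons at a time as in [18].

\begin{theorem}
Let $q\ge1$. Every skip network of width $W$ with $L$ hidden layers is realized on $\R^n$ by a skip network of width $(2L+1)q$ with at most $L\lceil W/q\rceil^L$ hidden layers. It is also realized by a fully-connected network of width $2n+(2L+1)q$ with the same number of layers. In both cases the new parameters are affine functions of the old ones.
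\end{theorem}

For the target of Theorem 1 and $3L\le w\le n$, taking $q=\lfloor w/3L\rfloor$ shows that the least possible $T$ satisfies
\[
\Big(\frac{n}{400Lw}\Big)^L\ \le\ T\ \le\ L\Big(\frac{61Ln}{w}\Big)^L .
\]
For fixed $L$ it is therefore $\Theta((n/w)^L)$, although the target has only $O(n^2)$ parameters.

Theorem 1 concerns widths below the input dimension. The biases of a wide network can, however, play the role of inputs. This gives a lower bound for ordinary fully-connected networks at all widths. Its hypothesis is in the spirit of continuous weight selection in approximation theory [22].

\begin{theorem}
Fix any input dimension $n\ge1$. Let $\Gamma$ be a differentiable map from the parameters of fully-connected networks of width $W$ with $L$ hidden layers to the parameters of fully-connected networks of width $w$ with $T$ hidden layers. If $\theta$ and $\Gamma(\theta)$ represent the same function for every $\theta$, then
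\[
T\ \ge\ \Big(\frac{W}{6000\,Lw}\Big)^L .
\]
\end{theorem}

In particular, with a single input and $L=\lfloor W/12000w\rfloor\ge1$, every differentiable way of narrowing a network needs $2^{\Omega(W/w)}$ layers. For fixed $n$ and $L$, and $2n+2L+1\le w\le W$, the affine rule of Theorem 2 is optimal among differentiable rules up to a constant factor.

\section{Width Efficiency vs.\ Depth Efficiency, Revisited}

Lu et al.\ proposed comparing the two resources by exchanging their roles in the known depth efficiency theorems. Telgarsky's argument [20] shows that a network of width $w$ with $T$ hidden layers can realize a sawtooth with $2^k$ pieces only if
\[
(2w)^{T}\ \ge\ 2^{k}.
\]
Now let $n\ge401w$, and apply Theorem 1 with $m=400w$ and $L=\lfloor n/401w\rfloor$, leaving any extra inputs unused. We obtain a network with $n$ inputs and size polynomial in $n$ that can be realized at width $w$ only if
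\[
T^{\,w}\ \ge\ 2^{\,n/802}.
\]
This is the same inequality with width and depth exchanged.

Both statements assert only that a hard network exists. For width we can say more.

\begin{theorem}
Let $W\ge L+1$ and $n\ge WL$. Lebesgue-almost every skip network $\mathscr{A}$ with $n$ inputs, width $W$ and $L$ hidden layers has the following property. For every $w$, a skip network of width $w$ with $T$ hidden layers that realizes $F_{\mathscr{A}}$ on $\R^n$ has
\begin{equation}\label{generic}
\log_2T\ \ge\ \Big\lfloor\frac{L}{100\,w\,(1+\ln L)}\Big\rfloor .
\end{equation}
\end{theorem}

The obstruction sits at an input where one neuron in each layer has preactivation zero. Near such a point the network is a triangular system of $L$ neurons. Fixing the sign of one of them leaves a triangular system of $L-1$ neurons, so the argument for Theorem 1 can be repeated.

\subsection{Random Networks}

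The experiments in [14] used random fully-connected targets with two hidden layers and one or two inputs, and found them easy to fit with narrower networks. Theorem 4 cannot hold for almost every fully-connected target, since an open set of them compute constant functions. But deeper random targets with more inputs are hard to realize with high probability.

\begin{theorem}
Let $n\ge L+1$ and $W\ge L^{60}$. Let $\mathscr{A}$ be a fully-connected network with $n$ inputs, $L$ hidden layers of width $W$, zero biases, and independent centered Gaussian weights with a common positive variance in each layer. Then the conclusion of Theorem 4 holds for $\mathscr{A}$ with probability tending to $1$ as $W\to\infty$, uniformly in $n$ and $L$.
\end{theorem}

We have not tried to optimize the exponent $60$.

\section{Conclusion}

For exact realization, width can save exponentially many layers. This holds against all narrow networks that keep the input and compute with few additional neurons, and against all differentiable rules for narrowing a fully-connected network. In the first setting it holds for typical targets as well as for constructed ones. The layer-by-layer recomputation of Theorem 2 looks wasteful, but its exponent cannot be improved in either setting.

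Several questions remain. Our bounds are exponential when the ratio of the two widths is large, and we do not know whether a constant ratio can force an exponential cost. The constant $\epsilon$ in \eqref{eps} comes from compactness, and it would be useful to know how the required depth grows with $\log(1/\epsilon)$. Finally, we do not know whether a superpolynomial lower bound survives in Theorem 3 when $\Gamma$ is arbitrary.

\section*{References}
\small

[1] V. Arvind, P. S. Joglekar, and S. Srinivasan. On lower bounds for constant width arithmetic circuits. ISAAC, 2009. arXiv:0907.3780.

[2] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. SIAM Journal on Computing, 21(1):54--58, 1992.

[3] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM Journal on Computing, 11(2):287--297, 1982.

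[4] N. Cohen, O. Sharir, and A. Shashua. On the expressive power of deep learning: A tensor analysis. COLT, 2016.

[5] G. Cybenko. Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals, and Systems, 2(4):303--314, 1989.

[6] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. Constructive Approximation, 55:127--172, 2022.

[7] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.

[8] B. Hanin. Universal function approximation by deep neural nets with bounded width and ReLU activations. Mathematics, 7(10):992, 2019.

[9] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[10] K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. ICCV, 2015.

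[11] C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. NeurIPS, 2021.

[12] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.

[13] C. Koutschan, A. Ponomarchuk, and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421, 2024.

[14] Z. Lu, H. Pu, F. Wang, Z. Hu, and L. Wang. The expressive power of neural networks: A view from the width. NIPS, 2017. arXiv:1709.02540.

[15] S. Park, C. Yun, J. Lee, and J. Shin. Minimum width for universal approximation. ICLR, 2021.

[16] P. Pudl\'ak. Linear tree codes and the problem of explicit constructions. Linear Algebra and its Applications, 490:124--144, 2016.

[17] I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[18] J. Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

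[19] B. A. Subbotovskaya. Realizations of linear functions by formulas using $\vee$, $\&$, $-$. Soviet Mathematics Doklady, 2:110--112, 1961.

[20] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[21] G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. COLT, 2022. arXiv:2202.03841.

[22] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.

\normalsize
\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}

We first define the strengthened model and prove four lemmas about it. We then construct the target.

\begin{definition}
A continuous map between Euclidean spaces is \emph{piecewise linear} if it is affine on each closed cell of some finite arrangement of hyperplanes. It is a \emph{cone map} if the hyperplanes can be taken through the origin and the map is linear on each cell. The \emph{localization} of a piecewise linear map $F$ at $v$ is the cone map
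\[
D_vF(x)=\lim_{\eta\downarrow0}\frac{F(v+\eta x)-F(v)}{\eta}.
\]
The \emph{lineality space} of a cone map $F$ is
\[
\Lin F=\{k:\ F(y+\eta k)=F(y)+\eta F(k)\ \text{ for all $y$ and all }\eta\in\R\}.
\]
\end{definition}

We have $F(v+x)=F(v)+D_vF(x)$ for small $x$. This gives the chain rule $D_v(G\circ F)=D_{F(v)}G\circ D_vF$. The map $D_vF$ is linear on each cell cut out by those hyperplanes of $F$ that contain $v$, translated to the origin. A cone map satisfies $D_0F=F$. Its lineality space is a linear subspace on which it is linear, and $D_kF=F$ for $k\in\Lin F$. For a subspace $K$, we write $K^\perp$ for the space of linear forms vanishing on $K$.

\begin{definition}
A \emph{chain} of width $w$ and length $T$ on $\R^n$ consists of cone maps $G_t\colon\R^w\to\R^w$ and \emph{input matrices} $B_t\in\R^{w\times n}$, for $1\le t\le T$. It defines
\[
r_0(x)=0,\qquad y_t(x)=r_{t-1}(x)+B_tx,\qquad r_t(x)=G_t(y_t(x)).
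\]
It \emph{computes} a cone map $f\colon\R^n\to\R$ if $f$ differs from the first coordinate of $r_T$ by a linear form. We write $\tau_w(f)$ for the least length of such a chain, or $\infty$ if there is none.
\end{definition}

\begin{lemma}
Let $f$ be a real-valued cone map.
\begin{enumerate}
\item[(a)] If a skip network of width $w$ with $T$ hidden layers computes $F$, then $\tau_w(D_vF)\le T$ for every $v$.
\item[(b)] If a chain computes $f$, then each $D_vf$ is computed by a chain with the same input matrices.
\item[(c)] $\tau_w(f\circ P+\ell)=\tau_w(f)$ for every linear surjection $P$ and linear form $\ell$.
\item[(d)] $w\,\tau_w(f)\ge\operatorname{codim}\Lin f$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), use the chain rule and take $G_t=A_{t+1}\circ D_{z_t(v)}\ReLU$, padding $A_{T+1}$ with zero rows. For (b), replace $G_t$ by $D_{y_t(v)}G_t$. For (c), multiply the input matrices on the right by $P$, or by a right inverse of $P$. For (d), note that $\bigcap_t\ker B_t\subseteq\Lin f$.
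\end{proof}

A \emph{block} is an interval of consecutive steps of a chain. Its \emph{read space} is the span $U$ of the rows of its input matrices. The block is \emph{good for $K$} if $U\cap K^\perp=0$.

\begin{lemma}[Contraction]
Let a chain compute $f$, and let $K$ be a subspace of $\Lin f$. Partition the steps into blocks. Then $f$ is computed by a chain of the same width that has one step for each block that is good for $K$, and the original number of steps for each other block.
\end{lemma}

\begin{proof}
We first modify the $G_t$, keeping the $B_t$, so that for all $t$
\begin{equation}\label{equi}
y_t|_K \text{ is a linear map } Y_t,\qquad Y_t(K)\subseteq\Lin G_t .
\end{equation}
Choose a finite set $\Lambda_t$ of linear forms defining an arrangement for $G_t$. Each $y_t$ is a cone map, so there is a nonempty relatively open set $O\subseteq K$ on which every $y_t$ agrees with a linear map $Y_t\colon K\to\R^w$. Choose $\kappa\in O$ outside the kernels of all the nonzero forms $\lambda\circ Y_t$ with $\lambda\in\Lambda_t$.

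Localize the chain at $\kappa$ as in Lemma 1(b). The new chain computes $D_\kappa f=f$. Its $y_t$ is the localization of the old one, and so equals $Y_t$ on all of $K$. Its $G_t$ is linear on each closed cell defined by those $\lambda\in\Lambda_t$ with $\lambda(Y_t\kappa)=0$. By the choice of $\kappa$, these forms vanish on $Y_t(K)$. Each such cell is thus a convex cone containing the subspace $Y_t(K)$. This gives $Y_t(K)\subseteq\Lin G_t$ and proves \eqref{equi}. In particular, $r_t|_K=G_t\circ Y_t$ is a linear map $R_t$. Put $R_0=0$.

Now let $\{i,\dots,j\}$ be a good block with read space $U$. Restriction from $U$ to $K^*$ is injective, so evaluation from $K$ to $U^*$ is surjective. Hence there is a linear map $S\colon\R^n\to K$ with $u(Sx)=u(x)$ for all $u\in U$. For $i\le t\le j$ we then have $B_tSx=B_tx$, and so
\[
y_t(x)-Y_tSx=r_{t-1}(x)-R_{t-1}Sx .
\]
Since $Y_tSx\in\Lin G_t$, applying $G_t$ gives
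\[
r_t(x)-R_tSx=G_t\big(r_{t-1}(x)-R_{t-1}Sx\big).
\]
Composing these identities, we obtain for every $x$
\[
r_j(x)=(G_j\circ\dots\circ G_i)\big(r_{i-1}(x)-R_{i-1}Sx\big)+R_jSx .
\]
This is a single step with input matrix $-R_{i-1}S$, followed by the addition of a linear function of $x$. The replacement leaves $r_j$ unchanged, so we can make it in all good blocks at once. Each added linear function is then absorbed into the input matrix of the next step. After the last block it is dropped, which changes the output only by a linear form.
\end{proof}

\begin{lemma}
Let $s\ge2$ be an integer and let $M\ge2$. Let $(g,K)$ be a random pair with finitely many values, where $g$ is obtained from $f$ by finitely many localizations, $K$ is a subspace of $\Lin g$, and $\tau_w(g)\ge M$. Suppose that
\[
\Pr[\,U\cap K^\perp\ne0\,]\le1/s
\]
for every fixed space $U$ of linear forms with $\dim U\le sw$. Then $\tau_w(f)\ge sM/4$.
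\end{lemma}

\begin{proof}
Take a chain of length $T$ for $f$. By Lemma 1(b), every outcome $g$ has a chain with the same input matrices, and in particular $T\ge M$. Divide the steps into $\nu=\lceil T/s\rceil$ blocks of length at most $s$. Their read spaces do not depend on the outcome. After Lemma 2, the expected length of the chain for $g$ is at most $\nu(1+(s-1)/s)<2\nu$. Thus $M<2\nu$. This forces $\nu\ge2$, so $\nu\le2(\nu-1)<2T/s$ and $M<4T/s$.
\end{proof}

\begin{lemma}
Let $d\ge1$, and let $d\ge d_0\ge d_1\ge\dots\ge d_q\ge0$ be random integers revealed in turn. Suppose that whenever $d_j>0$, the probability of $d_{j+1}<d_j$ given the history is at least $\rho$. If $q\ge3d/\rho$, then $\Pr[d_q>0]\le1/d$.
\end{lemma}

\begin{proof}
At each step the expectation of $2^{d_j}\mathbf 1[d_j>0]$ is multiplied by at most $1-\rho/2$. Hence $\Pr[d_q>0]\le2^de^{-3d/2}\le2^{-d}\le1/d$.
\end{proof}

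\paragraph{The target.}
Put $Q=8L$ and $n_l=(m+1)l$. We define cone maps $f_l\colon\R^{n_l}\to\R$ for $1\le l\le L$. Let $f_1(p)=\sum_{i=0}^m\ReLU(p_i)$. For $l\ge2$, write the input as $(p,y)$ with $p=(p_0,\dots,p_m)$ and $y\in\R^{n_{l-1}}$, and set
\[
f_l(p,y)=f_{l-1}\big(y-\Phi_l(p)\big),\qquad
\Phi_l(p)=\sum_{i=1}^m\sum_{t=1}^Q\ReLU(p_i-tp_0)\,c_{i,t}.
\]
Here the $c_{i,t}\in\mathbb Z^{n_{l-1}}$ are $mQ$ vectors of which any $n_{l-1}$ are linearly independent. To be explicit, take a prime $\pi$ with $mQ<\pi\le2mQ$. Use the vectors $(1,j,\dots,j^{n_{l-1}-1})$ for $1\le j\le mQ$, with entries reduced to $\{0,\dots,\pi-1\}$. The relevant determinants are nonzero modulo $\pi$ by the Vandermonde formula.

The vector $y-\Phi_l(p)$ is a linear function of the neurons $\ReLU(p_i-tp_0)$ and $\ReLU(\pm y)$. There are at most $8mL+2n\le10n$ of these. So $f_L$ is computed by a fully-connected network $\mathscr{A}$ with $L$ hidden layers, width at most $10n$ and zero biases. Its weights are integers of absolute value at most $(Q+1)\pi\le5n\cdot16n$.

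\begin{proof}[Proof of Theorem 1]
If $m<200w$, then \eqref{main} is trivial. Assume $m\ge200w$ and put $s=\lfloor m/24w\rfloor$. Then $s\ge8$ and $s/4\ge m/200w$. Since $\Lin f_1=0$, Lemma 1(d) gives $\tau_w(f_1)\ge m/w\ge2$. We prove that for $l\ge2$,
\begin{equation}\label{step}
\tau_w(f_{l-1})\ge M\ge2\quad\Longrightarrow\quad\tau_w(f_l)\ge sM/4 .
\end{equation}

For each $1\le i\le m$, independently choose a uniform $t_i\in\{1,\dots,Q\}$ and a uniform sign, and put $p_i^*=t_i\pm\frac12$. Put $p_0^*=1$ and $v=(p^*,\Phi_l(p^*))$. Near $p^*$ the map $\Phi_l$ agrees with a linear map $J$. Since $y-\Phi_l(p)$ vanishes at $v$, the chain rule gives
\[
g(p,y):=D_vf_l(p,y)=f_{l-1}(y-Jp).
\]
By Lemma 1(c), $\tau_w(g)\ge M$. The subspace $K=\{(p,Jp):p\in\R^{m+1}\}$ lies in $\Lin g$. It contains the vectors
\[
k_i=\Big(e_i,\ \sum_{1\le t<p_i^*}c_{i,t}\Big),\qquad1\le i\le m,
\]
and $k_i$ depends only on the choices made for $i$.

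Fix a space $U$ of linear forms with $\dim U\le sw$. Write a form as $(\alpha,u)$, meaning $\alpha\cdot p+u\cdot y$. Reveal $q=12sw\le m/2$ distinct indices $i$ in uniformly random order, each together with its choices. Let $U_j$ consist of the forms in $U$ that vanish on the first $j$ revealed vectors $k_i$. Put $d_j=\dim U_j$ if $U_j$ contains a form with $u\ne0$, and $d_j=0$ otherwise.

Suppose $j<q$ and $d_j>0$, and fix $(\alpha,u)\in U_j$ with $u\ne0$. Fewer than $n_{l-1}\le2mL$ pairs $(i,t)$ have $u\cdot c_{i,t}=0$. The next pair $(i,t_i)$ is uniform among at least $mQ/2=4mL$ pairs, so $u\cdot c_{i,t_i}\ne0$ with probability at least $1/2$. In that case the two signs give different values of the form on $k_i$, and at least one value is nonzero. Hence $d_{j+1}<d_j$ with probability at least $1/4$.

By Lemma 4 with $d=sw$, we have $d_q=0$ with probability at least $1-1/s$. When this happens, every form in $U\cap K^\perp\subseteq U_q$ has $u=0$. A form $(\alpha,0)$ vanishes on $K$ only if $\alpha=0$, so $U\cap K^\perp=0$. Lemma 3 now gives \eqref{step}.

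By induction, $\tau_w(f_L)\ge(m/200w)^L$. If $F_{\mathscr{B}}=f_L$ near the origin, then $D_0F_{\mathscr{B}}=f_L$, and Lemma 1(a) gives \eqref{main}.

For \eqref{eps} we use the compactness argument of [14]. Only finitely many values of $T$ violate \eqref{main}. For each of them the integral is a continuous function of parameters ranging over a compact set. It never vanishes, since that would make the two continuous functions equal on $[-1,1]^n$. So its minimum is positive.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Let $z_1,\dots,z_{L+1}$ be the preactivations of the wide network, and put $g=\lceil W/q\rceil$. We show by induction on $l$ that any $q$ or fewer coordinates of $z_{l+1}$ are affine functions of $x$ and of the last layer of a skip network of width $(2l+1)q$ with $T_l$ hidden layers. Here $T_0=0$ and $T_l=g(T_{l-1}+1)$.

For $l=0$ no layer is needed, since $z_1$ is affine in $x$. For $l\ge1$, split wide layer $l$ into $g$ groups of at most $q$ neurons, and treat the groups one after another. For each group, run the network for its preactivations, followed by one layer that applies $\ReLU$ to them. This uses width $(2l-1)q$.

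Alongside, keep $2q$ neurons holding $\ReLU(\sigma)$ and $\ReLU(-\sigma)$. Here $\sigma\in\R^q$ is the contribution of the finished groups to the desired coordinates of $A_{l+1}h_l$. Each layer recovers $\sigma$ as a difference. The contribution of a group is added in the layer after its activations appear. For the last group it is added by the final affine map, together with the terms from $B_{l+1}x+b_{l+1}$. This completes the induction.

Finally $T_L=g+\dots+g^L\le Lg^L$. For a fully-connected network, add $2n$ neurons that carry $\ReLU(\pm x)$. Every new parameter is $0$, $\pm1$, or plus or minus one old parameter.
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
The bound is trivial if $W<20L$. Otherwise put $m=\lfloor W/10L\rfloor-1$, so that $m\ge W/30L$. Take the network of Theorem 1 for these $m$ and $L$, padded to width $W$. Call its input $\xi$ and its first weight matrix $C$. Let $\theta(\xi)$ be the network with $n$ inputs that has zero first-layer weights, first-layer bias $C\xi$, and the same later layers. Its value at $x=0$ is $f_L(\xi)$.

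The parameters $A_t(\xi),b_t(\xi)$ of $\Gamma(\theta(\xi))$ are differentiable at $\xi=0$. At the input $x=0$, this network has
\[
z_t(\xi)=A_t(\xi)h_{t-1}(\xi)+b_t(\xi),\qquad h_t(\xi)=\ReLU(z_t(\xi)),\qquad z_{T+1}(\xi)=f_L(\xi).
\]
Write $\dot z_t(\xi)$ and $\dot h_t(\xi)$ for the one-sided derivatives at $0$ in direction $\xi$. By induction on $t$ they exist and satisfy
\[
\dot z_t(\xi)=A_t(0)\dot h_{t-1}(\xi)+\tilde B_t\xi,\qquad
\dot h_t(\xi)=(D_{z_t(0)}\ReLU)(\dot z_t(\xi)).
\]
Here $\tilde B_t$ is the derivative at $0$ of $\xi\mapsto A_t(\xi)h_{t-1}(0)+b_t(\xi)$, which is a linear map. As in Lemma 1(a), these equations define a chain of width $w$ and length $T$ with input $\xi$. It computes $\dot z_{T+1}=D_0f_L=f_L$. The proof of Theorem 1 then gives $T\ge(m/200w)^L\ge(W/6000Lw)^L$.
\end{proof}

\subsection{Proof of Theorem 4}

A \emph{triangular system} of size $N$ is an array $a=(a_{ij})_{1\le j<i\le N+1}$. We put $a_{ij}=0$ for $j\ge i$. The system defines a cone map $g_a$ on $\R^N$ by
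\[
\zeta_i=x_i+\sum_{j<i}a_{ij}\ReLU(\zeta_j)\quad(1\le i\le N),\qquad
g_a(x)=\sum_{j\le N}a_{N+1,j}\ReLU(\zeta_j).
\]
Call $a$ \emph{generic} if its entries with $j<i$ are algebraically independent over $\mathbb Q$. Let $H_N=\sum_{j\le N}1/j$. For $j\le N$ define
\[
v_{j,0}=-e_j,\qquad v_{j,1}=e_j-\sum_{j<i\le N}a_{ij}e_i .
\]

At $x=v_{j,\sigma}$ we have $\zeta=(2\sigma-1)e_j$. Localizing there replaces $\ReLU(\zeta_j)$ by $\sigma\zeta_j$ and leaves the other neurons unchanged. Eliminating $\zeta_j$ gives
\begin{equation}\label{elim}
D_{v_{j,\sigma}}g_a=g_{a'}\circ P+\sigma a_{N+1,j}\,x_j,
\end{equation}
where $a'_{ik}=a_{ik}+\sigma a_{ij}a_{jk}$ and $(Px)_i=x_i+\sigma a_{ij}x_j$, for $i,k\ne j$. The map $P\colon\R^N\to\R^{N-1}$ is surjective, with kernel spanned by $v_{j,\sigma}$. If $a$ is generic, so is $a'$. Indeed, passing from $a$ to $a'$ together with row and column $j$ of $a$ is a polynomial change of variables with a polynomial inverse.

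The counting step in the next lemma is the distance argument for the linear tree codes of Pudl\'ak [16].

\begin{lemma}
Let $a$ be generic of size $N$. Choose $j$ with probability $1/(jH_N)$, and choose $\sigma\in\{0,1\}$ uniformly and independently. Then $\Pr[u(v_{j,\sigma})\ne0]\ge1/(4H_N)$ for every nonzero linear form $u$.
\end{lemma}

\begin{proof}
Let $I$ be the support of $u$ and let $p=\max I$. Let $Z$ be the set of $j\le p$ with $u(v_{j,0})=u(v_{j,1})=0$. Then $Z$ is disjoint from $I$, and $\sum_iu_ia_{ij}=0$ for $j\in Z$. We claim that $|Z|<|I|$.

Suppose not. The difference $|I\cap[t,p]|-|Z\cap[t,p]|$ is $1$ at $t=p$, is at most $0$ at $t=1$, and changes by at most one at each step. Let $t$ be the largest integer in $[1,p]$ at which it vanishes. List $I\cap[t,p]$ as $i_1>\dots>i_r$ and $Z\cap[t,p]$ as $j_1>\dots>j_r$. The difference is nonnegative on $[t,p]$, so $i_k>j_k$ for all $k$.

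The determinant of $(a_{i_kj_l})_{k,l}$ is therefore a nonzero polynomial in the entries of $a$, because its diagonal monomial cannot cancel. By genericity the matrix is invertible. But the nonzero vector $(u_{i_1},\dots,u_{i_r})$ lies in its left kernel. This contradiction proves the claim.

It follows that more than $p/2$ indices $j\le p$ lie outside $Z$. Each has probability at least $1/(pH_N)$, and for each of them at least one value of $\sigma$ gives $u(v_{j,\sigma})\ne0$.
\end{proof}

\begin{lemma}
If $a$ is generic of size $L$ and $q=\lceil96wH_L\rceil$, then $\tau_w(g_a)\ge2^{\lfloor L/q\rfloor}$.
\end{lemma}

\begin{proof}
We prove the bound $2^{\lfloor N/q\rfloor}$ for all generic systems of size $1\le N\le L$, by induction on $N$.

Near a point with $x_j=0$ and all other coordinates negative, $g_a(x)=a_{N+1,j}\ReLU(x_j)$. Hence $\Lin g_a=0$, and $\tau_w(g_a)\ge\lceil N/w\rceil$ by Lemma 1(d). This settles $N<2q$.

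Let $N\ge2q$. Apply \eqref{elim} $q$ times, each time choosing the point by Lemma 5 for the current system. After $t$ steps we have a function $g_{a^{(t)}}\circ P^{(t)}+\ell_t$, where $a^{(t)}$ is generic of size $N-t$, the map $P^{(t)}$ is a linear surjection, and $\ell_t$ is a linear form. The next step localizes this function at a $P^{(t)}$-preimage of the chosen point. Put $K_t=\ker P^{(t)}$. These subspaces increase with $t$, and $K_t$ lies in the lineality space of the $t$-th function.

Fix $U$ with $\dim U\le8w$, and put $d_t=\dim(U\cap K_t^\perp)$. A nonzero form in $K_t^\perp$ is $u\circ P^{(t)}$ with $u\ne0$. It lies in $K_{t+1}^\perp$ exactly when $u$ vanishes at the next chosen point. By Lemma 5, a positive $d_t$ decreases with probability at least $1/(4H_L)$. Lemma 4 gives $\Pr[d_q>0]\le1/8$.

By Lemma 1(c) and induction, every outcome needs length at least $M=2^{\lfloor N/q\rfloor-1}\ge2$. Lemma 3 with $s=8$ gives $\tau_w(g_a)\ge2M$.
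\end{proof}

Consider a network with $L$ hidden layers. Call an input a \emph{corner} if in each hidden layer exactly one preactivation is zero and at least $L$ are positive. Call the neurons with zero preactivation \emph{critical}.

\begin{lemma}
Let $\mathscr{A}$ be a skip or fully-connected network with $L$ hidden layers and $n\ge L$ inputs. Suppose that the weights present in its architecture are algebraically independent over $\mathbb Q$, and that it has a corner $x^*$. Then the conclusion of Theorem 4 holds for $\mathscr{A}$.
\end{lemma}

\begin{proof}
Localizing at $x^*$ turns each noncritical neuron into the identity or into zero. Hence
\[
D_{x^*}F_{\mathscr{A}}=g_a\circ P+\ell,
\]
with $a$ of size $L$, a matrix $P\in\R^{L\times n}$, and a linear form $\ell$. For the given sign pattern, the entries of $(a,P)$ are polynomials in the weights with integer coefficients.

This polynomial map is surjective. To attain a prescribed $(a,P)$, label distinct positive neurons of layer $t$ by $t+1,\dots,L+1$, and label its critical neuron by $t$. Label the output, regarded as layer $L+1$, by $L+1$. In layer $1$, give the neuron labeled $i\le L$ the $i$-th row of $P$ as its weights. In layer $t+1$, give the neuron labeled $i$ weight $1$ from the neuron labeled $i$ in layer $t$, and weight $a_{it}$ from the critical neuron of layer $t$. Set all other weights to zero. The polynomials take the prescribed values at these weights.

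So every nonzero rational polynomial in $(a,P)$ pulls back to a nonzero rational polynomial in the weights. For the actual weights, $a$ is therefore generic and $P$ has rank $L$. Lemmas 1(a), 1(c) and 6 give \eqref{generic}, since $q\le100w(1+\ln L)$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Almost every choice of weights is algebraically independent. For such a choice, the matrix obtained by stacking $B_1,\dots,B_L$ has full row rank $WL$. Let $z^*=(0,1,\dots,1)\in\R^W$, and put $h_0^*=0$ and $h_t^*=z^*$ for $t\ge1$. The linear system
\[
B_tx=z^*-A_th_{t-1}^*-b_t\qquad(1\le t\le L)
\]
has a solution. At this input every $z_t$ with $t\le L$ equals $z^*$, so it is a corner. Lemma 7 applies.
\end{proof}

\subsection{Proof of Theorem 5}

\begin{proof}
The weights are almost surely algebraically independent, so by Lemma 7 it suffices to find a corner. Rescaling a layer changes no signs. We may thus assume that the variance is $1$ in the first layer and $2/W$ afterwards. We use only inputs $x=(1,\xi,0,\dots,0)$ with $\xi\in\R^L$. Put $\lambda=W^{1/30}$, so that $L\le\sqrt\lambda$. Throughout, $W$ is large.

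\emph{Linearization.} Index the hidden neurons by $i$ and $j$. Let $\alpha_j=z_j(0)$ be the preactivation at $\xi=0$, and put $s_j=\mathbf 1[\alpha_j>0]$. Define $\Delta_j(\xi)=\ReLU(z_j(\xi))-s_jz_j(\xi)$. Substituting layer by layer gives the exact identity
\[
z_i(\xi)=\alpha_i+\beta_i\cdot\xi+E_i(\xi),\qquad E_i(\xi)=\sum_jM_{ij}\Delta_j(\xi).
\]
The sum runs over neurons of earlier layers, and $\beta_i$ and $M_{ij}$ do not depend on $\xi$.

Given the earlier layers, the tuples $(\alpha_i,\beta_i,(M_{ij})_j)$ for $i$ in layer $t$ are independent, identically distributed, centered Gaussian vectors. Let $\Sigma_t$ be the conditional covariance of $(\alpha_i,\beta_i)$, and let $\gamma_{t,j}$ be the conditional variance of $M_{ij}$. Then $\Sigma_1=I$, and $\gamma_{t,j}=2/W$ when $j$ is in layer $t-1$. Afterwards,
\[
\Sigma_{t+1}=\frac2W\sum_{i\in\text{layer }t}s_i(\alpha_i,\beta_i)(\alpha_i,\beta_i)^{\top},\qquad
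\gamma_{t+1,j}=\frac2W\sum_{i\in\text{layer }t}s_iM_{ij}^2 .
\]

Suppose $\|\Sigma_t-I\|\le\frac12$. By symmetry under negation, as in [10], these two expressions have conditional means $\Sigma_t$ and $\gamma_{t,j}$. They are averages of independent subexponential variables. By Bernstein's inequality, each entry of $\Sigma_{t+1}-\Sigma_t$, and each $\gamma_{t+1,j}/\gamma_{t,j}-1$, is at most $W^{-1/3}$ in absolute value, except with probability $\exp(-\Omega(W^{1/3}))$. Since $L^2W^{-1/3}\to0$, induction and a union bound show that with probability $1-o(1)$,
\[
\|\Sigma_t-I\|\le\tfrac12\quad\text{and}\quad\gamma_{t,j}\le4/W\qquad\text{for all }t,j .
\]

Consequently the following also hold with probability $1-o(1)$.
\begin{enumerate}
\item[(i)] $\|\beta_i\|_2\le\lambda$ and $|M_{ij}|\le\lambda/\sqrt W$ for all $i,j$. This follows from Gaussian tail bounds.
\item[(ii)] At most $\lambda^6$ neurons have $|\alpha_i|\le\lambda^5/W$. Indeed, each layer contributes $O(\lambda^5)$ in conditional expectation, and Markov's inequality applies because $L/\lambda\to0$.
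\item[(iii)] Each layer has at least $W/3$ neurons with $\alpha_i>0$, and at least one with $-\lambda/W\le\alpha_i<0$. The conditional failure probability per layer is $\exp(-\Omega(\lambda))$.
\end{enumerate}

In each layer select the first neuron of the second kind in (iii). Let $P$ be the $L\times L$ matrix whose rows are the vectors $\beta_i$ of the selected neurons. Condition on all $\alpha_i$, and on the $\beta_i$ with $s_i=1$. This determines every $\Sigma_t$ and the selection. The remaining $\beta_i$ do not enter any $\Sigma_t$. So the rows of $P$ are independent Gaussian vectors whose covariances are Schur complements of the $\Sigma_t$, and hence are at least $I/2$.

A given row is therefore within $\sqrt L/\lambda$ of the span of the others with probability $O(\sqrt L/\lambda)$. Since $L^{3/2}/\lambda\to0$, with probability $1-o(1)$ no row is. In that case $\|P^{-1}\|\le\lambda$.

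\emph{A common zero.} Let $\|\xi\|_2\le\lambda^3/W$. We claim that $|E_i(\xi)|\le\lambda/W$ for all $i$. This holds in the first layer, where $E_i=0$. If it holds in all earlier layers, then every neuron $j$ of those layers has
\[
|z_j(\xi)-\alpha_j|\le(\lambda^4+\lambda)/W\le\lambda^5/W .
\]
So $|\Delta_j(\xi)|\le\lambda^5/W$, and $\Delta_j(\xi)=0$ except for the neurons in (ii). It follows that $|E_i(\xi)|\le\lambda^{12}W^{-3/2}\le\lambda/W$, which proves the claim.

Let $\alpha$ and $E(\xi)$ be the vectors formed from the selected neurons. The continuous map
\[
\xi\mapsto-P^{-1}(\alpha+E(\xi))
\]
takes values of norm at most $2\sqrt L\,\lambda^2/W\le\lambda^3/W$. It thus maps our ball into itself, and has a fixed point $\xi^*$ by Brouwer's theorem. All $L$ selected preactivations vanish at $\xi^*$. In each layer at least $W/3-\lambda^6\ge L+1$ preactivations are positive there.

\emph{No other zero.} Suppose that one more preactivation vanishes at $\xi^*$. Freeze the sign pattern at $\xi^*$, treating zeros as inactive. The $L+1$ vanishing preactivations become linear forms on $\R^{L+1}$ with the common nonzero root $(1,\xi^*)$. So their determinant is zero.

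This determinant is a nonzero polynomial in the weights. To see this, pass the $L+1$ input coordinates through $L+1$ positive neurons of each layer, and feed a different coordinate to each of the $L+1$ neurons in question. There are finitely many patterns and choices of neurons, so the event has probability zero. Hence $(1,\xi^*,0,\dots,0)$ is a corner with probability $1-o(1)$.
\end{proof}

\end{document}
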